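# The OMP Threshold and the Largest Spark of Shortened Array Code Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia proposed the parity-check matrices of array codes, and the submatrices obtained by deleting block-columns, as measurement matrices. We ask how the worst-case guarantees depend on which block-columns are kept. Let $r$ be the column weight and $q$ the prime circulant size. For *orthogonal matching pursuit* (OMP) with $k$ iterations and arbitrary tie-breaking, the choice is irrelevant: a proper array code matrix with at least two block-columns recovers all $k$-sparse signals if and only if $k<(\sqrt2-\frac12)r$. This condition is sufficient for every binary matrix of column weight $r$ and girth at least 6. For the *spark*, the choice is decisive. Keeping $L>r$ consecutive block-columns gives spark $O(r^3)$. For sufficiently large $q$, an explicit choice of $L$ block-columns gives spark and minimum distance exactly $(r+1)!$, the largest possible value. For $q$ large enough in terms of $r$ and $L$, a choice of the same kind lets *basis pursuit* recover all signals of sparsity $2^{\Omega(r)}$ when $L=O(r)$.**

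## I. Introduction

In compressed sensing, a signal $\boldsymbol x\in\mathbb R^n$ with at most $k$ nonzero entries is to be found from $\boldsymbol y=H\boldsymbol x$. Three decoders are standard. The $l_0$-*optimization* returns the sparsest solution, *basis pursuit* (BP) returns the solution of least $l_1$-norm, and *orthogonal matching pursuit* (OMP) [1] builds the support greedily. The first succeeds on all $k$-sparse signals exactly when $2k<spark(H)$, where $spark(H)$ is the least weight of a nonzero real null vector of $H$ [2].

Following the link between LDPC codes and BP in [3], Liu and Xia [4] studied the $rq\times q^2$ parity-check matrices of *array codes* [5] and of *shortened array codes* [6], in which only some block-columns are kept. Girth 6 or 8 gives $spark(H)\ge 2r$, and BP is known to succeed for $k<r$ [7], [8]. For OMP, coherence gives only $k<(r+1)/2$ [1], a bound that cannot be improved for general dictionaries of the same coherence [9]. On the strength of the spark bound, Liu and Xia expected OMP to reach $k<r$ in practice, and their simulations with random signals and $r\le7$ agreed. They also observed that a carefully chosen set of block-columns outperformed a consecutive one.

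This suggests a question: *how much can the choice of block-columns change the guarantee of each decoder?* Girth says little here, since a shortened proper array code with $r\ge3$ has girth at most 8 [6].

The closest results on distance concern unshortened codes. For proper array codes the minimum distance is at most 20 for $r=6$ and at most 24 for $r=7$ [10]. In the analogous problem of discrete tomography, null vectors have weight $2^{\Omega(r/\log r)}$ for $r$ generic real directions [11] and $\Omega(r^2)$ for lattice directions [12], while a standard cube construction always gives one of weight at most $2^r$. Shortening is known to help, see [13]. The limit is the bound $(r+1)!$ of MacKay and Davey [14], but we know of no earlier proof that shortened array codes reach it for general $r$.

We first show that the OMP threshold of a proper array code matrix with at least two block-columns is exactly $\lfloor(\sqrt2-\frac12)r\rfloor$, and that no binary matrix of column weight $r$ and girth at least 6 does worse. Read as a worst-case statement, the expectation of [4] thus holds precisely for $r\le 11$. We then show that, for large $q$, shortening raises the spark from $O(r^3)$ to exactly $(r+1)!$. Finally, at any fixed compression ratio and for large $q$, shortening gives a BP guarantee exponential in $r$.

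## II. Shortened Array Codes

Let $q$ be an odd prime, $2\le r\le q$, and let the *labels* $a_0,\dots,a_{r-1}$ be distinct integers in $[0,q-1]$. The matrix $H(r,q)$ has columns $(b,y)\in\mathbb F_q^2$ and rows $(i,u)$ with $0\le i<r$ and $u\in\mathbb F_q$. The entry is 1 if

$$u=y-a_ib, \tag{1}$$

and 0 otherwise. The columns with a given $b$ form a *block-column*, and the rows with a given $i$ form a *block-row*. Distinct columns in one block-column are orthogonal. For $b\ne b'$, the columns $(b,y)$ and $(b',y')$ have inner product 1 if the slope $(y'-y)/(b'-b)$ is a label, and 0 otherwise.

As in [4], $H_P(r,q)$ is the matrix of the proper array code with $a_i=i$. The matrix $H_I(r,q)$ is that of the improper array code with labels $0,1,2,4,\dots,2^{r-2}$ modulo $q$, which are assumed distinct. For $B=\{b_1,\dots,b_L\}\subseteq\mathbb F_q$, a superscript $B$ means that only the block-columns in $B$ are kept. The resulting matrix has size $rq\times Lq$ and compression ratio $r/L$.

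For $\boldsymbol c\in\mathbb Z^L$, put $\varphi(\boldsymbol c)=\sum_jc_jb_j\in\mathbb F_q$. The set $B$ is a $B_h$ *set* if

$$\varphi(\boldsymbol c)\neq0\quad\text{whenever}\quad \sum_jc_j=0\ \text{ and }\ 0<\|\boldsymbol c\|_1\le2h. \tag{2}$$

By uniqueness of expansions in base $h+1$, an explicit example is

$$b_j=(h+1)^{j-1},\qquad q>h(h+1)^{L-1}. \tag{3}$$

For fixed $h$, the construction of Bose and Chowla [15] gives $B_h$ sets of size $\Omega(q^{1/h})$.

## III. Recovery Guarantees of Shortened Array Code Matrices

### A. The Exact Threshold of OMP

In each iteration, OMP selects a column $\boldsymbol h_j$ maximizing $|\langle\boldsymbol h_j,\boldsymbol\rho\rangle|$, where $\boldsymbol\rho$ is the least-squares residual of $\boldsymbol y$ on the columns selected so far. We say that OMP *recovers* $\boldsymbol x$ if it returns $\boldsymbol x$ after $\|\boldsymbol x\|_0$ iterations, however ties are broken. Let $omp(H)$ be the largest $k$ for which all $k$-sparse signals are recovered. Put

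$$\alpha\triangleq\sqrt2-\tfrac12=0.9142\ldots$$

*Lemma 1:* Let $r$ be a positive integer. If integers $s\ge1$ and $t\ge0$ satisfy

$$s(r+2t)\ge r^2, \tag{4}$$

then $s+t>\alpha r$. Conversely, every integer $k>\alpha r$ equals $s+t$ for such a pair.

*Proof:* With $N=r+2(s+t)$ we have

$$8s(r+2t)=N^2-(N-4s)^2 .$$

So (4) implies $N\ge\sqrt8\,r$, that is, $s+t\ge\alpha r$. Equality is impossible because $\alpha$ is irrational.

Conversely, let $N=r+2k$, let $s$ be an integer nearest to $N/4$, and let $t=k-s$. Since $3/4\le N/4<k$, we have $1\le s\le k$. Moreover $8s(r+2t)\ge N^2-4>8r^2-4$, and (4) follows by integrality. ■

*Theorem 1:* Every binary matrix $H$ with uniform column weight $r$ and girth at least 6 satisfies $omp(H)\ge\lfloor\alpha r\rfloor$.

*Proof:* Let $T$ be a set of fewer than $\alpha r$ columns, let $\boldsymbol v\ne\boldsymbol 0$ be supported in $T$, and put $\boldsymbol c=H^TH\boldsymbol v$. After scaling and a possible change of sign, the positive entries of $\boldsymbol v$ sum to 1 and the negative entries sum to $-\nu$, with $0\le\nu\le1$. Distinct columns have inner product 0 or 1, so

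$$|c_j|\le1\qquad(j\notin T).$$

We claim that $|c_i|>1$ for some $i\in T$. Suppose not, and let $\boldsymbol v$ have $s$ positive and $t$ negative entries. If $v_i>0$, then $rv_i-\nu\le c_i\le1$. Summing over these $i$ gives

$$r\le s(1+\nu). \tag{5}$$

If $v_i<0$, then $-1\le c_i\le 1-r|v_i|$. Summing over these $i$ gives

$$r\nu\le2t. \tag{6}$$

Together, (5) and (6) imply (4). This contradicts Lemma 1 and proves the claim. In particular, the columns in $T$ are linearly independent.

Now let $T$ be the support of $\boldsymbol x$. While the selected columns form a proper subset of $T$, the residual is $H\boldsymbol v$ for a nonzero $\boldsymbol v$ supported in $T$, and it is orthogonal to the selected columns. By the claim, the next selection is a new element of $T$. After $|T|$ iterations, least squares returns $\boldsymbol x$. ■

*Remark 1:* The constant $\alpha$ and a condition of the form (4) are known for unions of *two orthonormal bases*. They are due to Elad and Bruckstein [16] for BP and to Tropp [1] for OMP. No such decomposition is assumed in Theorem 1, where the two parts come from the signs of $\boldsymbol v$. With $r$ replaced by $1/\mu$, the same proof gives recovery for $k<\alpha/\mu$ in any dictionary of unit vectors whose pairwise inner products lie in $[0,\mu]$.

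Both families considered in [4] meet this bound.

*Theorem 2:* For $2\le r\le q$ and every $B\subseteq\mathbb F_q$ with $|B|\ge2$,

$$omp(H_P^B(r,q))=\lfloor\alpha r\rfloor .$$

For $r\ge12$ and $q>8r+3$, also $omp(H_I(r,q))=\lfloor\alpha r\rfloor$.

*Proof:* Let $k=\lceil\alpha r\rceil\le r$, and write $k=s+t$ as in Lemma 1. Suppose that there are disjoint sets $U$ and $V$ of $s$ and $t+1$ columns such that the columns within each set are orthogonal, while every column of $U$ has inner product 1 with every column of $V$.

Fix $j\in V$. Let $\boldsymbol x$ equal $r$ on $U$, $-\beta$ on $V\setminus\{j\}$, and 0 elsewhere. The correlations of $H\boldsymbol x$ with the columns in $U$, the columns in $V\setminus\{j\}$, and column $j$ are, respectively,

$$r^2-t\beta,\qquad sr-r\beta,\qquad sr. \tag{7}$$

Take $\beta=2s$. The first number lies in $[0,sr]$, by (4) and $s+t\le r$, and the second is $-sr$. Hence the first iteration can select a column outside the support, and OMP does not recover $\boldsymbol x$. In view of Theorem 1, it remains to construct $U$ and $V$.

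For $H_P^B(r,q)$, put $d=b_2-b_1$ and

$$U=\{(b_2,ud):0\le u<s\},\qquad V=\{(b_1,-vd):0\le v\le t\}.$$

Each set lies in one block-column. The slopes between the two sets are $u+v\in[0,r-1]$, which are labels.

For $H_I(r,q)$, the assumption $r\ge12$ gives $s+t\le r-1$. Choose $\gamma\in\mathbb F_q^*$ with $-\gamma^2\notin\{2^e:|e|\le2r\}$. This excludes at most $8r+2<q-1$ values. We use columns $(b,1/b)$, any two of which have slope $-1/(bb')\ne0$. Let $U$ be given by $b=\gamma2^{-u}$ with $0\le u<s$, and $V$ by $b=-\gamma^{-1}2^{-v}$ with $0\le v\le t$. These columns are distinct, by the choice of $\gamma$ and the distinctness of the labels.

The slopes between $U$ and $V$ are $2^{u+v}$ with $u+v\le r-2$, which are labels. The slopes within the sets are $-\gamma^{-2}2^{u+u'}$ and $-\gamma^22^{v+v'}$, which are not labels by the choice of $\gamma$. ■

*Remark 2:* We have $\lfloor\alpha r\rfloor=r-1$ exactly for $r\le11$, a range that contains all the simulations in [4]. For $r\ge13$, failure at $k=r-1$ does not depend on ties. Indeed, $(s,t)=(r-3,2)$ makes (4) strict. Taking $\beta$ slightly below $2s$ then makes the first two numbers in (7) smaller than $sr$ in absolute value.

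*Example 1:* In $H_P(13,q)$, put the value 15 on the columns $(1,0),\dots,(1,9)$ and the value $-23$ on $(0,-1)$ and $(0,-2)$. All twelve columns of the support have correlation $\pm149$ with the measurement vector. The column $(0,0)$ has correlation 150.

The full range $k<r$ is restored by a sign restriction or by a small change in the selection rule. The change is in the spirit of sensing dictionaries [17] and of mean subtraction for nonnegative matrices [18].

*Proposition 1:* Let $H$ be as in Theorem 1 and let $k<r$.

1. OMP recovers every nonnegative $k$-sparse signal.
2. Every $k$-sparse signal is recovered if each iteration instead maximizes $|\langle\boldsymbol h_j-\frac1{2r}\boldsymbol 1,\boldsymbol\rho\rangle|$ over the unselected columns.

*Proof:* We use the notation and the induction from the proof of Theorem 1.

1) The vector $\boldsymbol v$ is positive on the unselected part of $T$. Scale it so that its positive entries sum to 1. Negative entries occur only at selected columns, where $c_i=0$, so $r\nu\le t$ and $\nu<1$. If $|c_i|\le 1$ throughout $T$, then (5) gives

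$$r^2\le s(r+t)<(r-t)(r+t),$$

which is impossible.

2) Let $M=|v_i|=\|\boldsymbol v\|_\infty$. Since $|c_i|\ge(r-k+1)M>0$, column $i$ is unselected. The score of column $j$ is $|\sum_l(\langle\boldsymbol h_j,\boldsymbol h_l\rangle-\frac12)v_l|$. This is at least $(r-k/2)M$ for $j=i$, and at most $kM/2$ for $j\notin T$. ■

### B. The Largest Spark Obtainable by Shortening

We begin with two upper bounds that come from standard constructions. The first is the determinant construction of [14], with signs. The second is the cube construction.

*Proposition 2:* Let $|B|\ge r+1$.

1. For all labels, $spark(H^B(r,q))\le(r+1)!$.
2. If $B$ contains an arithmetic progression of $r+1$ distinct terms, then
$$spark(H_P^B(r,q))\le(r^3+5r+6)/6 .$$

*Proof:* 1) Represent the part of a vector in block-column $b_j$ by $w_j(Y)=\sum_yw(b_j,y)Y^y$ modulo $Y^q-1$. By (1), the null space is given by $\sum_jw_j(Y)Y^{-a_ib_j}=0$ for all $i$.

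For $j\le r+1$, let $w_j$ be $(-1)^j$ times the minor of the $r\times(r+1)$ matrix $(Y^{-a_ib_l})_{i,\,l\le r+1}$ that omits column $j$. Let the other $w_j$ be zero. By Laplace expansion this is a null vector, and its weight is at most $(r+1)r!$. It is nonzero by Chebotarëv's theorem [19], which states that every minor of $(\zeta^{ab})_{a,b\in\mathbb F_q}$ is nonzero when $\zeta$ is a primitive $q$th root of unity.

2) Let the progression be $b,b+d,\dots,b+rd$. Identify column $(x,y)$ with $X^xY^y$, and consider

$$X^b\prod_{i=0}^{r-1}(1-X^dY^{id}).$$

The $i$th factor makes all sums in block-row $i$ vanish, and the term $X^b$ does not cancel. Sums of $l$ distinct elements of $\{0,\dots,r-1\}$ take $l(r-l)+1$ values. So the weight is at most $\sum_{l=0}^r(l(r-l)+1)=(r^3+5r+6)/6$. ■

*Remark 3:* Part 2 covers the unshortened matrix with $q>r$, and the matrices that keep the first $L>r$ block-columns. By Szemerédi's theorem [20], it also covers every $B$ with $|B|\ge\delta q$, once $q$ is large in terms of $r$ and $\delta>0$. Exceeding the cubic bound therefore requires deleting all but $o(q)$ block-columns.

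The matching lower bound rests on the following lemma.

*Lemma 2:* Let $f$ be a nonzero Laurent polynomial in $z_1,\dots,z_n$ over a field, and let $r\ge2$. Suppose that $f$ becomes zero under every substitution $z_l\mapsto \xi_{\chi(l)}$, where $\chi:\{1,\dots,n\}\to\{1,\dots,r-1\}$ and the $\xi_u$ are indeterminates. Then $f$ has at least $r!$ terms.

*Proof:* Let $s$ be least such that some $\chi:\{1,\dots,n\}\to\{1,\dots,s\}$ turns $f$ into a nonzero $g(\xi_1,\dots,\xi_s)$. Then $r\le s\le n$, and $g$ has no more terms than $f$.

By minimality of $s$, $g$ vanishes when any two of its variables are identified. Hence it is divisible by each of the pairwise non-associate primes $\xi_u-\xi_v$ with $u<v$. Thus $g=\Delta g'$, where $\Delta=\prod_{u<v}(\xi_u-\xi_v)$.

For each of the $s!$ lexicographic orders $\sigma$, let $\boldsymbol p_\sigma$ and $\boldsymbol p'_\sigma$ be the leading exponents of $\Delta$ and $g'$. Then $\boldsymbol p_\sigma+\boldsymbol p'_\sigma$ is an exponent of $g$. The $\boldsymbol p_\sigma$ are the $s!$ distinct permutations of $(s-1,\dots,1,0)$. If $\tau\ne\sigma$, then $\boldsymbol p_\sigma>\boldsymbol p_\tau$ and $\boldsymbol p'_\sigma\ge\boldsymbol p'_\tau$ in the order $\sigma$, so the two sums differ. Therefore $g$ has at least $s!\ge r!$ terms. ■

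*Remark 4:* Draisma, Kahle and Wiersig [21] proved the bound $r!$ for polynomials that vanish on all matrices of rank less than $r$. Lemma 2 is the counterpart needed for array codes, where a whole block-column is governed by one variable. Its last step is the usual Newton polytope argument for a product.

*Theorem 3:* Let the labels lie in $[0,A]$, and put $h=A\,(r+1)!$. Let $B\subseteq\mathbb F_q$ be a $B_h$ set of size $L\ge r+1$, and let $\mathcal C$ be the binary code with parity-check matrix $H^B(r,q)$. Then

$$spark(H^B(r,q))=d(\mathcal C)=(r+1)!.$$

*Proof:* Every binary parity-check matrix satisfies $d(\mathcal C)\le spark(H)$ [4, Th. 2]. By Proposition 2, it therefore suffices to prove $d(\mathcal C)\ge(r+1)!$. Let $\boldsymbol w$ be a nonzero codeword of minimum weight $N\le(r+1)!$. Let $\Gamma$ be the subgraph of the Tanner graph formed by the support of $\boldsymbol w$ and the rows that meet it. By minimality, $\Gamma$ is connected.

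We first lift $\boldsymbol w$ to polynomials in $L$ independent variables. Let $\boldsymbol e_1,\dots,\boldsymbol e_L$ be the unit vectors of $\mathbb Z^L$. To a step in $\Gamma$ from block-column $b_j$ to block-row $i$, assign the vector $-a_i\boldsymbol e_j$, and assign its negative to the reverse step. By (1), a step changes the second coordinate of the vertex by $\varphi$ of the assigned vector.

A simple cycle passes through at most $N$ rows, and each passage contributes a vector $a_i(\boldsymbol e_{j'}-\boldsymbol e_j)$. The total $\boldsymbol c$ of the cycle thus satisfies

$$\sum_jc_j=0,\qquad\|\boldsymbol c\|_1\le2AN\le2h,\qquad\varphi(\boldsymbol c)=0 .$$

By (2), $\boldsymbol c=\boldsymbol 0$. Hence there is a map $\boldsymbol m$ from the vertices of $\Gamma$ to $\mathbb Z^L$ whose increments are the assigned vectors. Since $\Gamma$ is connected, $\varphi(\boldsymbol m)$ differs from the second coordinate by a constant. In particular, $\boldsymbol m$ is injective on the support within each block-column.

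Define Laurent polynomials over $\mathbb F_2$ by

$$f_j=\sum_{y:\ w(b_j,y)=1}\boldsymbol z^{\boldsymbol m(b_j,y)},\qquad\boldsymbol z=(z_1,\dots,z_L).$$

They have $N$ terms in total. Grouping terms by the rows of block-row $i$, each of which meets the support an even number of times, gives

$$\sum_{j=1}^Lf_j\,z_j^{-a_i}=0\qquad(0\le i<r). \tag{8}$$

For distinct indeterminates $\xi_1,\dots,\xi_r$, the matrix $(\xi_u^{-a_i})$ is nonsingular, because its determinant consists of $r!$ different monomials. We use this fact twice.

First, it shows that at least $r+1$ of the $f_j$ are nonzero.

Second, fix $j$ with $f_j\ne0$. Replace every $z_l$ with $l\ne j$ by one of $\xi_1,\dots,\xi_{r-1}$, in any way. After collecting equal columns, (8) becomes a nonsingular homogeneous system whose columns belong to $z_j,\xi_1,\dots,\xi_{r-1}$. The coefficient of the column of $z_j$ is the image of $f_j$, so this image is zero. Lemma 2, applied over the field $\mathbb F_2(z_j)$, shows that $f_j$ has at least $r!$ terms.

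Consequently $N\ge(r+1)\,r!$. ■

*Remark 5:* One may take $A=r-1$ for $H_P$, and $A=2^{r-2}$ for $H_I$. For $H_P$, the choice (3) works for all primes above a bound of size $2^{O(Lr\log r)}$. For fixed $r$, the sets of [15] keep a number of block-columns that is a positive power of $q$. For $r=6$ and $r=7$, the minimum distance rises from at most 20 and 24 to 5040 and 40320.

### C. Basis Pursuit after Shortening

A large spark does not by itself give an efficient decoder. However, (8) also controls the $l_1$ geometry of the null space.

We use the following result of Buhrman, Cleve, de Wolf and Zalka [22]. There is an absolute constant $c>0$ such that, for all integers $1\le D\le L$, some real multilinear polynomial of degree at most $D$ is within $2^{1-cD^2/L}$ of the AND function at every point of $\{0,1\}^L$. We apply it as in approximate inclusion–exclusion [23].

*Theorem 4:* For all $L>r\ge3$ there is an $h_0=h_0(r,L)$ with the following property. If $B\subseteq\mathbb F_q$ is a $B_{h_0}$ set of size $L$, then BP with the matrix $H_P^B(r,q)$ recovers every $k$-sparse signal with

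$$k<2^{\,c(r-2)^2/L-3}. \tag{9}$$

*Proof:* Put $\varepsilon=2^{1-c(r-2)^2/L}$. We show that, for large $h_0$, every real null vector satisfies

$$\|\boldsymbol w\|_\infty\le2\varepsilon\|\boldsymbol w\|_1. \tag{10}$$

Under (9), any $k$ entries of a nonzero null vector then carry less than half of its $l_1$-norm. This is the nullspace property, which implies recovery by BP (see [3]).

Suppose that no $h_0$ gives (10). Then for every $h$ there are a prime $q$, a $B_h$ set of size $L$, and a null vector $\boldsymbol w_h$ with $\|\boldsymbol w_h\|_1=1$ and $\|\boldsymbol w_h\|_\infty>2\varepsilon$. After cyclic shifts and passage to a subsequence, we have $|w_h(b_j,0)|>2\varepsilon$ for one fixed index $j$.

Let $\Lambda=\{\boldsymbol m\in\mathbb Z^L:\sum_lm_l=0\}$, and put $W_h(l,\boldsymbol m)=w_h(b_l,\varphi(\boldsymbol m))$ for $\boldsymbol m\in\Lambda$. By (1),

$$\sum_{l=1}^LW_h(l,\boldsymbol n+i\boldsymbol e_l)=0\qquad\Big(0\le i<r,\ \ \boldsymbol n\in\mathbb Z^L,\ \ \sum_ln_l=-i\Big). \tag{11}$$

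Along a further subsequence, $W_h$ converges pointwise to some $W$. The limit satisfies (11) and $|W(j,\boldsymbol 0)|\ge2\varepsilon$. By (2), $\varphi$ is injective on any given finite subset of $\Lambda$ when $h$ is large, so $\|W\|_1\le1$.

The series $f_l(\boldsymbol z)=\sum_{\boldsymbol m\in\Lambda}W(l,\boldsymbol m)\boldsymbol z^{\boldsymbol m}$ converge absolutely on the torus $|z_1|=\dots=|z_L|=1$. By (11), they satisfy (8) with $a_i=i$.

Let $S\subseteq\{1,\dots,L\}$ with $|S|\le r-2$, and set $z_l=1$ for $l\notin S\cup\{j\}$. The coordinates other than $z_j$ then take at most $r-1$ values. Vandermonde columns with at most $r$ distinct nodes are independent, so $f_j(\boldsymbol z)=0$ whenever $z_j$ differs from these values. By continuity, this holds for every $z_j$. Set $z_j=1$ if $j\notin S$, and average over the variables in $S$. This gives

$$\sum_{\boldsymbol m}W(j,\boldsymbol m)\prod_{l\in S}\mathbb 1[m_l=0]=0 .$$

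Thus $W(j,\cdot)$ is orthogonal to every multilinear polynomial of degree at most $r-2$ in the indicators $\mathbb 1[m_l=0]$. One such polynomial is uniformly within $\varepsilon$ of their AND, which is $\mathbb 1[\boldsymbol m=\boldsymbol 0]$. Hence $|W(j,\boldsymbol 0)|\le\varepsilon\|W\|_1\le\varepsilon$, a contradiction. ■

*Example 2:* Let $L=2r$, so that the compression ratio is $1/2$. Table I compares two submatrices of $H_P(r,q)$ of the same size, with $h$ and $q$ sufficiently large in terms of $r$. The $O(r^3)$ entries follow from Proposition 2, since no decoder recovers all $k$-sparse signals once $2k\ge spark(H)$.

TABLE I. THE LARGEST $k$ FOR WHICH ALL $k$-SPARSE SIGNALS ARE RECOVERED

| Block-columns kept | OMP | BP | $l_0$-optimization |
|---|---|---|---|
| the first $2r$ | $\lfloor\alpha r\rfloor$ | $O(r^3)$ | $O(r^3)$ |
| the $2r$ given by (3) | $\lfloor\alpha r\rfloor$ | $2^{\Omega(r)}$ | $(r+1)!/2-1$ |

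## IV. Conclusions

The choice of block-columns affects the three decoders very differently. For a proper array code matrix with at least two block-columns, the threshold of OMP with $k$ iterations is always $\lfloor(\sqrt2-\frac12)r\rfloor$. For large $q$, a suitable choice of $L>r$ block-columns raises the spark and the minimum distance to $(r+1)!$, and makes the BP guarantee exponential in $r$ when $L=O(r)$. For these matrices, the spark therefore does not predict the worst-case performance of OMP.

The OMP results apply at practical sizes. Theorem 3 needs very large primes, and the compactness argument in Theorem 4 gives no explicit $h_0$. It remains open how small $q$ can be in these two theorems, whether the BP threshold can grow factorially, and how much OMP gains from additional iterations.
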